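# The best possible accuracy of Wigner-like surmises for higher-order level spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-th order level spacing $s^{(n)}=E_{i+n}-E_i$ of a random matrix is commonly described by a generalized Wigner-Dyson density $Cs^\alpha e^{-As^2}$. For every fixed Dyson index $\nu>0$, we determine how well this form can fit the bulk spacing as $n\to\infty$. The least total variation error over all $\alpha$ and $A$ is asymptotic to an explicit positive constant times $1/\ln^2 n$. With Rao's exponent $\alpha=\nu n(n+1)/2+n-1$ the error tends to $1$, as does the error of the exact $(n+1)\times(n+1)$ law. We also construct an independent random scale which, multiplied into Rao's variable, reduces the error to a negative power of $n$. The proofs approximate $s^{(n)}$ by an explicit sum of independent variables. They also give, for all $\nu>0$, the limiting difference $1/6$ between the number variance and the spacing variance.

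## I. Introduction

Level spacings are the standard means of comparing a spectrum with random matrix theory. Their exact distributions are complicated [1], so in practice one uses surmises obtained from small matrices. For the $n$-th order spacing, Rao [2] started from an $(n+1)\times(n+1)$ Gaussian matrix with index $\nu>0$. He wrote the density as a power of $s$ times a mixture of Gaussians, and replaced the mixture by a single Gaussian. The outcome is

$$
P(s)=Cs^\alpha e^{-As^2},\qquad s>0, \tag{1}
$$

with exponent

$$
\alpha_n=\frac{n(n+1)}2\nu+n-1 . \tag{2}
$$

This formula, also proposed in Ref. [3], fits numerical data well at low orders. Ref. [2] leaves its difference from the large-matrix law open.

At higher orders, deviations have been observed numerically [4,5]. Shir, Martinez-Azcona and Chenu [4] kept Eq. (1) and improved the fit by choosing $\alpha$ from the variance. Rigorous results include the central limit theorem for level counts and its rate [6,7]. For $\nu=2$, Tian, Riser and Kanzieper [8] established the "$1/6$" relation [9] between the number and spacing variances, with correction terms, and they conjectured extensions to $\nu=1,4$. These results do not say how accurate Eq. (1) can be made.

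In this work we answer that question in the bulk, for fixed $\nu>0$ and $n\to\infty$. The optimal total variation error is asymptotic to $c_*K_\nu/\ln^2n$, where $c_*\approx0.880$ and

$$
K_\nu=\frac{\nu^2}{4}\sum_{j,m\ge1}\frac1{(2m+\nu j)^4}. \tag{3}
$$

The choice (2) is asymptotically singular with respect to the true law. That exponent can nevertheless be kept, because a suitable mixture of Gaussians gives error $O(n^{-c})$ with $c=c(\nu)>0$.

Our main tool is an asymptotic formula of Fisher-Hartwig type. For level counts, its leading term is classical when $\nu=2$ [10] and was predicted for general $\nu$ in Refs. [11,12]. Double sums like Eq. (3) appear in Ref. [12]. We identify the leading term by the martingale approach of Chhaibi and Najnudel [13] and Lambert and Najnudel [14], and claim no novelty for that step. We add a power-law error uniform in the matrix size, and a passage from counts to spacing densities. The independent variables we use are familiar from the characteristic polynomial at one point [15]. A different description of spacings, by order statistics of independent variables, is given in Ref. [16].

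Sec. II relates spacings to level counts. Sec. III derives the spacing law at large order. Sec. IV contains the lower bound and the improved surmise, and Sec. V treats the number variance. We conclude in Sec. VI.

## II. Level Spacings and Level Counting

Fix $\nu>0$. Constants $C,c>0$ may depend on $\nu$ and on the order of a moment, and may change from line to line. We write $d_{\rm TV}$ for the total variation distance between laws, which is half the $L^1$ distance between densities.

The circular ensemble has $N$ angles with density proportional to $\prod_{i<l}|e^{i\theta_i}-e^{i\theta_l}|^\nu$. The levels $N\theta_i/2\pi$, continued periodically, form a stationary process of unit density. As $N\to\infty$ it converges [17] to the ${\rm Sine}_\nu$ process, which is also the bulk limit of the Gaussian ensemble [18]. We denote this case by $N=\infty$.

Let $s^{(n)}_N$ be the distance from a typical level to its $n$-th successor, and put $s^{(n)}=s^{(n)}_\infty$. Its mean is $n$. Let $\mathcal N(s)$ count the levels in $(0,s]$. Then $(\mathcal N(s)-n)_+$ counts the indices $i$ with $0<E_i$ and $E_{i+n}\le s$, so stationarity gives

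$$
\mathbb E(s-s_N^{(n)})_+=\mathbb E(\mathcal N(s)-n)_+ . \tag{4}
$$

We use the following model of Killip and Nenciu [19], in the form given in Ref. [17]. Let $a_1,a_2,\dots$ be independent points of the unit disc, with densities proportional to $(1-|a_j|^2)^{\nu j/2-1}$. Define

$$
Q_1(z)=z,\qquad Q_{j+1}=z\,\frac{Q_j-\bar a_j}{1-a_jQ_j}. \tag{5}
$$

If $\eta$ is independent and uniform on the unit circle, the $N$ solutions of $\eta Q_N(z)=1$ form the circular ensemble.

Let $\mathcal F_j=\sigma(a_1,\dots,a_{j-1})$ and

$$
L_j(z)=\sum_{l<j}\log\big(1-a_lQ_l(z)\big),\qquad u_j=2\,{\rm Im}\,L_j .
$$

The Blaschke product $Q_j$ has the increasing phase $j\theta-u_j(e^{i\theta})$ on the unit circle. For $0<\theta<2\pi$ put

$$
X_j=u_j(1)-u_j(e^{i\theta}),\qquad \Psi_j=j\theta+X_j\ge0 .
$$

Taking $\theta=2\pi s/N$ and averaging over $\eta$, we find

$$
\mathcal N(s)\overset{d}{=}\lfloor Y(s)+U\rfloor,\qquad Y(s)=s+\frac{X_N}{2\pi}, \tag{6}
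$$

with $U$ independent and uniform on $[0,1)$. Since $(x-n)_+$ is linear between consecutive integers, Eq. (4) becomes

$$
\mathbb E(s-s_N^{(n)})_+=\mathbb E(Y(s)-n)_+ . \tag{7}
$$

The increments $\xi_j=X_{j+1}-X_j$ satisfy $|\xi_j|\le2\pi|a_j|$, and $\mathbb E|a_j|^p=O(j^{-p/2})$. Expanding the logarithms and using the rotation invariance of $a_j$ gives $\mathbb E[\xi_j|\mathcal F_j]=0$ and

$$
\mathbb E[\xi_j^2|\mathcal F_j]=2\sum_{m\ge1}\frac{\mathbb E|a_j|^{2m}}{m^2}|1-e^{im\Psi_j}|^2=\frac8{\nu j}(1-\cos\Psi_j)+O(j^{-2}). \tag{8}
$$

Because $\sum_m\mathbb E|a_j|^{2m}/m=2/(\nu j)$, this conditional variance is also at most $C\min(1,\Psi_j)/j$. As $\mathbb E\Psi_j=j\theta$, its $L^p$ norm is at most $C\min(1,j\theta)^{1/p}/j$. Summing over $j$ and applying the Burkholder-Rosenthal inequality yields, for each $p\ge1$,

$$
\|Y(s)-s\|_{2p}\le C\sqrt{\ln(2+s)}\qquad\text{uniformly in }N. \tag{9}
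$$

Consequently the moments of $\mathcal N(s)$ converge as $N\to\infty$. By Eq. (4), $s_N^{(n)}\to s^{(n)}$ in law.

We also need standard facts about log-concave densities [20]. They are preserved by linear projections and convolutions. On the line, one with standard deviation $\tau$ is bounded by $1/\tau$, and its $r$-th absolute central moment is $O(\tau^r)$.

## III. Level Spacings of Large Order

Let $\Theta_j,\Theta_j'$ ($j\ge1$) be independent, with densities proportional to $\cos^{\nu j}\vartheta$ on $(-\pi/2,\pi/2)$. Put $W_0=0$ and

$$
W_J=\frac1\pi\sum_{j=1}^J(\Theta_j+\Theta_j'). \tag{10}
$$

**Theorem 1.** *Let $1\le n<N\le\infty$ and $n'=\min(n,N-n)$. Let $J=\lfloor2N\sin(\pi n/N)\rfloor$, with $J=\lfloor2\pi n\rfloor$ if $N=\infty$. Then, uniformly in $N$,*

$$
d_{\rm TV}\big(s_N^{(n)},\,n+W_J\big)\le C(n')^{-c}.
$$

*For each fixed $r$, the $r$-th moments of $s_N^{(n)}-n$ and $W_J$ also differ by $O((n')^{-c})$.*

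The proof occupies the rest of this section.

### A. The independent sum

Writing $1-a_j$ in polar coordinates shows that $\arg(1-a_j)$ has the law of $\Theta_j$. For $|z|=1$ the variables $a_lQ_l(z)$ are independent, with the laws of the $a_l$. Hence $u_j(z)$ has the law of $2\sum_{l<j}\Theta_l$.

Cauchy's beta integral gives

$$
\mathbb Ee^{2ik\Theta_j}=\frac{\Gamma(1+\nu j/2)^2}{\Gamma(1+\nu j/2+k)\,\Gamma(1+\nu j/2-k)}=\prod_{m\ge1}\Big(1-\frac{k^2}{(m+\nu j/2)^2}\Big). \tag{11}
$$

The characteristic function and variance of $W_J$ are therefore

$$
w_J(t)=\prod_{j\le J}\prod_{m\ge1}\Big(1-\frac{t^2}{\pi^2(2m+\nu j)^2}\Big)^2, \tag{12}
$$

$$
\sigma_J^2=\frac4{\pi^2}\sum_{j\le J}\sum_{m\ge1}\frac1{(2m+\nu j)^2}=\frac{2\ln J}{\nu\pi^2}+{\rm const}+O(1/J). \tag{13}
$$

Set

$$
b=4\lambda^2/\nu,\qquad k_0=\min\big(1/2,\sqrt{\nu/32}\big),\qquad b_0=4k_0^2/\nu\le1/8 .
$$

For complex $|\lambda|\le k_0$, Eq. (11) gives $2\log\mathbb Ee^{2\lambda\Theta_j}=b/j+O(j^{-2})$. Thus

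$$
\mathbb Ee^{2\pi\lambda W_J}=D(\lambda)J^b\big(1+O(1/J)\big), \tag{14}
$$

where $D$ is analytic and has no zeros.

For real $k$, the expression (11) decreases to zero on $0\le k\le1+\nu j/2$. An integration by parts also bounds its modulus by $C\sqrt j/|k|$. So for large $j$, its modulus on $|k|\ge k_0$ is largest at $k_0$. Using this for large $j$, and the $1/|k|$ bound for $j=1,2$, we obtain

$$
|w_J(t)|\le C(1+|t|)^{-4}J^{-b_0}\qquad(|t|\ge2\pi k_0,\ J\ge2). \tag{15}
$$

In particular, the densities of these $W_J$ are uniformly bounded.

### B. A recursion for the phase

Put $\delta=|1-e^{i\theta}|$ and $f_j=\mathbb Ee^{\lambda X_j}$.

**Lemma.** *Let $\lambda=ik$ with $k$ real. Uniformly in $N$ and $\theta$ with $N\delta\ge1$,*

$$
f_N=D(\lambda)(N\delta)^b+O\big((N\delta)^{-1/2}\big)\qquad(|k|\le k_0), \tag{16}
$$

$$
|f_N|\le C(1+|k|)^4(N\delta)^{-b_0}\qquad(|k|\ge k_0). \tag{17}
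$$

*Proof.* We first allow any complex $\lambda$ with $|{\rm Re}\,\lambda|\le1$. Write $\Lambda=1+|\lambda|$ and $B_j=\mathbb E|e^{\lambda X_j}|$. Taylor's formula and Eq. (8) give

$$
\mathbb E[e^{\lambda\xi_j}|\mathcal F_j]=(1+1/j)^b-\frac bj\cos\Psi_j+O(\Lambda^4j^{-3/2}). \tag{18}
$$

The left side is also $1+O(\Lambda^2/j)$. Applying this cruder bound with $\lambda\pm i$ shows that $g_j^\pm=\mathbb Ee^{\lambda X_j\pm i\Psi_j}$ satisfies

$$
g_{j+1}^\pm=e^{\pm i\theta}g_j^\pm+O(\Lambda^2B_j/j).
$$

Define $V_j=\frac12\sum_\pm g_j^\pm/(e^{\pm i\theta}-1)$. Then $|V_j|\le B_j/\delta$ and

$$
V_{j+1}-V_j=\mathbb E[e^{\lambda X_j}\cos\Psi_j]+O\Big(\frac{\Lambda^2B_j}{j\delta}\Big).
$$

The cosine term of Eq. (18) therefore cancels in the recursion for $\tilde f_j=f_j+bV_j/j$. Since $B_{j+1}\le CB_j$, the remaining errors are $O(\Lambda^4B_j(j^{-3/2}+j^{-2}\delta^{-1}))$. For $j\delta\ge1$ this gives

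$$
\tilde f_{j+1}=(1+1/j)^b\tilde f_j+O\Big(\frac{\Lambda^4B_j}{j\sqrt{j\delta}}\Big). \tag{19}
$$

For $\lambda=ik$ we have $B_j=1$ and $b\le0$. If $|k|\ge k_0$, then $(1+1/j)^b\le(1+1/j)^{-b_0}$. At $j=\lceil1/\delta\rceil$ we have $|\tilde f_j|\le C\Lambda^2$. Iterating Eq. (19) from there gives $(j\delta)^{b_0}|\tilde f_j|\le C\Lambda^4$, which proves Eq. (17).

If $|k|\le k_0$, the increments of $(j\delta)^{-b}\tilde f_j$ are $O(j^{-1}(j\delta)^{|b|-1/2})$. Summing them over $j\ge N$ proves Eq. (16) with $D(\lambda)$ replaced by

$$
H(\lambda,\theta)=\lim_{j\to\infty}(j\delta)^{-b}f_j . \tag{20}
$$

For complex $|\lambda|\le k_0$, Eq. (18) applied to ${\rm Re}\,\lambda$ gives $B_j\le Cj^{1/4}$. The increments are then $O(j^{-9/8})$, locally uniformly in $\theta\in(0,2\pi)$. So the limit (20) is locally uniform, analytic in $\lambda$ and continuous in $\theta$. It remains to prove $H(\lambda,\theta)=D(\lambda)$ for real $|\lambda|\le k_0$.

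### C. Evaluation of the constant

This step follows the ideas of Refs. [13,14]. By Eq. (5), the pair $(e^{L_j},e^{L_j}Q_j)$ evolves by the linear map

$$
(x,y)\mapsto\big(x-a_jy,\ z(y-\bar a_jx)\big). \tag{21}
$$

Hence $e^{L_N}(1-\eta Q_N)$ is the polynomial $\prod_l(1-ze^{-i\theta_l})$.

On $|z|\le r<1$ we have $|Q_{j+1}|\le r(|Q_j|+|a_j|)$, so $\sup_{|z|\le r}|Q_j|$ has $L^2$ norm $O(j^{-1/2})$. The martingale $L_j$ then has increments of $L^2$ norm $O(1/j)$, and it converges to a random analytic function $L$. The $m$-th Taylor coefficient of $L$ is the limit of $-m^{-1}\sum_le^{-im\theta_l}$.

Jiang and Matsumoto [21] proved that the sums $\sum_le^{im\theta_l}$, $m\ge1$, converge jointly to independent complex Gaussians of variances $2m/\nu$. Thus $u=2\,{\rm Im}\,L$ is a centered Gaussian field with covariance $-(4/\nu)\ln|1-z\bar z'|$. Put

$$
\mathcal E^\lambda(z)=\frac{e^{\lambda u(z)}}{\mathbb Ee^{\lambda u(z)}},\qquad M_j^\lambda(\theta)=\frac{e^{\lambda u_j(e^{i\theta})}}{\mathbb Ee^{\lambda u_j(e^{i\theta})}} .
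$$

Then

$$
\mathbb E\big[\mathcal E^\lambda(z)\mathcal E^{\pm\lambda}(z')\big]=|1-z\bar z'|^{\mp b}. \tag{22}
$$

We claim that for fixed $j$, boundedly as $r\to1$,

$$
\mathbb E[\mathcal E^\lambda(re^{i\theta})|\mathcal F_j]\to M_j^\lambda(\theta). \tag{23}
$$

Fix $m>j$ and $|z|<1$. Restart Eq. (5) at step $j$ from an arbitrary value $Q_j=q$ with $|q|\le1$. By Eq. (21), the product $\prod_{l=j}^{m-1}(1-a_lQ_l)$ is affine in $q$, and it has no zero in the closed disc. Therefore

$$
L_m-L_j=S+\log(1-Fq),
$$

where $S$ and $F$ do not depend on $q$, and $|F|<1$.

The substitution $(q,a_l)\mapsto(e^{i\vartheta}q,e^{-i\vartheta}a_l)$ preserves every $a_lQ_l$. So $h(q)=\mathbb Ee^{2\lambda{\rm Im}(L_m-L_j)}$ is radial, and averaging over $\arg q$ gives

$$
h(q)=\mathbb E\big[e^{2\lambda{\rm Im}S}\,T(|Fq|)\big],\qquad T(\rho)=\int_0^{2\pi}e^{2\lambda\arg(1-\rho e^{i\vartheta})}\frac{d\vartheta}{2\pi}.
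$$

The function $T$ is positive and continuous on $[0,1]$. Hence $h(q)/h(1)$ is bounded above and below, and tends to $1$ as $|q|\to1$, uniformly in $m$ and $z$. Now

$$
\frac{\mathbb E[e^{\lambda u_m(z)}|\mathcal F_j]}{\mathbb Ee^{\lambda u_m(z)}}=\frac{e^{\lambda u_j(z)}h(Q_j(z))}{\mathbb E[e^{\lambda u_j(z)}h(Q_j(z))]} .
$$

As $z\to e^{i\theta}$, the right side tends boundedly to $M_j^\lambda(\theta)$, uniformly in $m$. As $m\to\infty$, the left side tends to $\mathbb E[\mathcal E^\lambda(z)|\mathcal F_j]$, because Jensen's inequality gives $\mathbb Ee^{2\lambda u_m(z)}\le\mathbb Ee^{2\lambda u(z)}<\infty$. This proves Eq. (23).

Let $g$ be continuous on the circle. Since $b<1$, Eq. (22) shows that $\int g(\theta)\mathcal E^{\pm\lambda}(re^{i\theta})d\theta$ has an $L^2$ limit as $r\to1$. By Eq. (23), the conditional expectations of this limit are $\int gM_j^{\pm\lambda}d\theta$. These converge to it in $L^2$ by martingale convergence. Using Eq. (22) again,

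$$
\mathbb E[M_j^\lambda(\theta')M_j^{-\lambda}(\theta)]\to|e^{i\theta}-e^{i\theta'}|^b
$$

after integration against products of continuous functions.

The left side depends only on $\theta-\theta'$, by the symmetry $(z,a_j)\mapsto(e^{i\vartheta}z,e^{-ij\vartheta}a_j)$. By Eqs. (14) and (20), it converges locally uniformly off the diagonal to

$$
|e^{i\theta}-e^{i\theta'}|^b\,H(\lambda,\theta-\theta')/D(\lambda).
$$

Hence $H=D$, and the lemma follows. ∎

### D. From the phase to the spacing

We now prove Theorem 1, first for finite $N$. Since $s_N^{(N-n)}$ has the law of $N-s_N^{(n)}$ and $W_J$ is symmetric, we may assume $n\le N/2$. Then $J\asymp n$.

Seen from a typical level, the gaps $s_1,\dots,s_N$ have density proportional to $\prod_{i<l}\sin^\nu[\pi(s_{i+1}+\dots+s_l)/N]$ on a simplex. This density is log-concave, and so is that of $s_N^{(n)}$. For bounded $n$ its moments are therefore bounded uniformly in $N$, and we may assume that $n$ is large.

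For $|s-n|\le\sqrt n$ we have $N\delta=J+O(\sqrt n)$. The lemma and Eqs. (9), (14) and (15) give

$$
\big|\mathbb Ee^{it(Y(s)-s)}-w_J(t)\big|\le C\min\big\{t^2\ln n,\ (1+|t|)^4n^{-b_0},\ 1\big\}. \tag{24}
$$

Insert this bound in the identity

$$
\mathbb EZ_+=\frac12\mathbb EZ+\frac1{2\pi}\int_{\mathbb R}\frac{1-{\rm Re}\,\mathbb Ee^{itZ}}{t^2}\,dt .
$$

With Eq. (7) and the symmetry of $W_J$, we obtain

$$
\mathbb E(s-s_N^{(n)})_+=\mathbb E(s-n-W_J)_++O(n^{-c}).
$$

Both expectations are convex in $s$, and their derivatives are the two distribution functions. The second distribution function is uniformly Lipschitz. Difference quotients with step $n^{-c/2}$ show that the two differ by $O(n^{-c/2})$ on $|s-n|\le\sqrt n-1$. Monotonicity and Chebyshev's inequality extend a bound $\varepsilon=Cn^{-c}$ to the whole line.

It follows that the standard deviation $\tau$ of $s_N^{(n)}$ is bounded below, because $W_J$ has bounded density. So both densities are bounded and unimodal. Convolving either with the uniform density on an interval of length $\ell$ changes it by $O(\ell)$ in $L^1$. The convolved densities differ pointwise by at most $2\varepsilon/\ell$, and their masses outside $|s-n|\le R$ are $O(\varepsilon+R^{-2}\ln n)$. The choice $\ell=1/R=\varepsilon^{1/3}$ proves the total variation bound.

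An interval of length $4\sigma_J$ carries at least half the mass of $s_N^{(n)}$, so $\tau\le8\sigma_J$. All central moments of both variables are thus bounded by powers of $\ln n$. The Cauchy-Schwarz inequality now gives the statement about moments.

Finally let $N\to\infty$. Then $J$ is eventually $\lfloor2\pi n\rfloor$, the moments converge, and $d_{\rm TV}$ is lower semicontinuous under convergence in law. ∎

## IV. Accuracy of Wigner-like Surmises

### A. The lower bound

Let $G_{\alpha,A}$ have density (1). There is a unique pair $0<v_1<1<v_2$ with

$$
(1-v_1)(v_2-1)=2,\qquad v_1e^{-v_1}=v_2e^{-v_2}. \tag{25}
$$

Indeed, along the first curve $v_1e^{-v_1}$ increases from $0$ while $v_2e^{-v_2}$ decreases to $0$. Numerically, $v_1\approx0.1378$ and $v_2\approx3.320$. Put

$$
c_*=(v_2-v_1)\sqrt{2v_1e^{-v_1}/\pi}\approx0.880 .
$$

**Theorem 2.** *For every fixed $\nu>0$, the bulk spacing satisfies*

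$$
\inf_{\alpha>-1,\ A>0}d_{\rm TV}\big(s^{(n)},G_{\alpha,A}\big)=\big(c_*+o(1)\big)\frac{K_\nu}{\ln^2n}\qquad(n\to\infty).
$$

*Proof.* Write $J=\lfloor2\pi n\rfloor$ and $\sigma=\sigma_J$. Every nonzero coefficient in the expansion of the logarithm of Eq. (12) is negative. Hence, for $|t|\le2\pi k_0\sigma$,

$$
w_J(t/\sigma)=e^{-t^2/2}\big[1-\epsilon t^4+O\big(\sigma^{-6}(t^6+t^8)\big)\big],
$$

where

$$
\epsilon=\frac1{\pi^4\sigma^4}\sum_{j\le J}\sum_{m\ge1}\frac1{(2m+\nu j)^4}\sim\frac{K_\nu}{\ln^2n}.
$$

Let $\phi$ be the standard normal density and ${\rm He}_k$ its monic Hermite polynomials. By Fourier inversion and Eq. (15), the density of $W_J/\sigma$ is

$$
\phi(z)\big[1-\epsilon\,{\rm He}_4(z)\big] \tag{26}
$$

up to a uniform error $O(\sigma^{-6})$. Eq. (12) also gives $\mathbb Ee^{xW_J}\le e^{\sigma^2x^2/2}$, so the region $|z|>\sigma$ is negligible. The error in $L^1$ is therefore $O(\sigma^{-5})=o(\epsilon)$. By Theorem 1, the same $L^1$ approximation holds for $(s^{(n)}-n)/\sigma$.

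Next consider $G_{\alpha,A}$ with $\alpha\ge1$. Put $\mu=\sqrt{\alpha/2A}$ and $\tau^2=\mu^2/2\alpha$. At $s=\mu(1+v)$ its log-density is, up to a constant,

$$
\alpha\big[\ln(1+v)-v-v^2/2\big].
$$

This is at most $-\alpha v^2/2$, and near $v=0$ it equals $-\alpha v^2+O(\alpha|v|^3)$. Consequently

$$
d_{\rm TV}\big(G_{\alpha,A},{\rm Normal}(\mu,\tau^2)\big)=O(\alpha^{-1/2}). \tag{27}
$$

By Stirling's formula, $\mu$ and $\tau^2$ are the mean and variance up to factors $1+O(1/\alpha)$.

Taking $\mu=n$ and $\tau=\sigma$ shows that the infimum is $O(\epsilon)$. Now take any parameters for which the distance is $O(\epsilon)$. Then $\ln(G_{\alpha,A}/n)\to0$ in probability. This forces $\alpha\to\infty$, because $\ln G_{\alpha,A}$ has uniformly bounded density when $\alpha$ is bounded. Eqs. (26) and (27) then force

$$
x=\frac{\mu-n}\sigma\to0,\qquad y=\frac{\tau^2-\sigma^2}{2\sigma^2}\to0 .
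$$

In particular $\alpha\sim n^2/2\sigma^2$, and the error in Eq. (27) is $o(\epsilon)$. Expanding the normal density gives, for any $x,y\to0$,

$$
d_{\rm TV}=\frac12\int\big|\epsilon\,{\rm He}_4+y\,{\rm He}_2+x\,{\rm He}_1\big|\phi\,dz+O(x^2+y^2)+o(\epsilon). \tag{28}
$$

By linear independence, the integral is at least $c(\epsilon+|x|+|y|)$. Hence $x,y=O(\epsilon)$ for the parameters under consideration. By symmetry and convexity, the integral is smallest at $x=0$. All small pairs $(x,y)$ are attained by some $(\alpha,A)$, so the infimum is asymptotic to

$$
\epsilon\,\min_a\frac12\int|{\rm He}_4+a\,{\rm He}_2|\,\phi\,dz .
$$

For $a<3$ the polynomial equals $(z^2-v_1)(z^2-v_2)$, where $0<v_1<1<v_2$ satisfy the first equation in (25). The expression being minimized is convex in $a$, with derivative $2[z\phi(z)]_{\sqrt{v_1}}^{\sqrt{v_2}}$. This vanishes exactly when the second equation in (25) holds. The minimum is then

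$$
2\big[(z^2-3+a)z\phi(z)\big]_{\sqrt{v_1}}^{\sqrt{v_2}}=c_* .\qquad∎
$$

Eq. (28) also measures other choices of parameters. Matching the exact mean and variance gives $x,y=o(\epsilon)$, and replaces $c_*$ by $\frac12\int|{\rm He}_4|\phi\,dz\approx1.400$.

Ref. [4] uses the variance $2\ln n/(\nu\pi^2)+c_\nu$, with $c_\nu\approx0.2732,\ 0.1781,\ 0.1045$ for $\nu=1,2,4$. Summing Eq. (13) gives the slightly different constants $0.2754,\ 0.1794,\ 0.1040$, whose closed forms are mentioned in a footnote there. For the adopted constants, $|y|\asymp1/\ln n$, so the error is of order $1/\ln n$.

### B. Surmises from small matrices

**Theorem 3.** *Fix $\nu>0$ and let $n\to\infty$.*

1. *With the exponent (2), $\inf_Ad_{\rm TV}(s^{(n)},G_{\alpha_n,A})\to1$.*
2. *Let $\Delta$ be the distance between the extreme levels of the Gaussian ensemble with $n+1$ levels. Then $d_{\rm TV}(s^{(n)},n\Delta/\mathbb E\Delta)\to1$.*
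3. *For circular ensembles of size $N=N(n)>n$, we have $d_{\rm TV}(s^{(n)},s_N^{(n)})\to0$ if and only if $N-n\ge n^{1-o(1)}$.*

*Proof.* By Eq. (26), we may replace $s^{(n)}$ by ${\rm Normal}(n,\sigma^2)$.

For part 1, Eq. (27) shows that the interval $|s-\mu|\le\mu\sqrt\sigma/n$ carries mass $1-o(1)$ for $G_{\alpha_n,A}$. Its mass under ${\rm Normal}(n,\sigma^2)$ is $o(1)$, uniformly in $\mu$.

For part 2, put $N=n+1$. Up to scale, the levels are the eigenvalues of a symmetric tridiagonal matrix with independent entries [22]. The diagonal entries are ${\rm Normal}(0,2)$, and the off-diagonal entry $\chi_i$ is a chi variable with $\nu(N-i)$ degrees of freedom.

Let $m=\lceil N^{3/4}\rceil$, and let $\Delta(t)$ be the spectral range after multiplying $\chi_1,\dots,\chi_m$ by $t$. It is convex in $t$. Constant and alternating test vectors on the first $\lceil\sqrt N\rceil$ coordinates give

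$$
\mathbb E\Delta(1)\ge4\sqrt{\nu N}-O(1).
$$

Gershgorin's theorem and the bound $\mathbb P(\chi_i>\sqrt{\nu(N-i)}+x)\le e^{-x^2/2}$ give $\mathbb E\Delta(1)=O(\sqrt N)$ and

$$
\mathbb E\Delta(1-m/N)\le4\sqrt{\nu N}\Big(1-\frac m{2N}\Big)+O(\sqrt{\ln N}).
$$

By convexity, the derivative of $\mathbb E\Delta(t)$ at $t=1$ is at least $c\sqrt N$. Differentiating the chi densities identifies this derivative with ${\rm Cov}(\Delta,\sum_{i\le m}\chi_i^2)$. The sum has variance at most $2\nu Nm$, so ${\rm Var}\,\Delta\ge c/m$.

Thus $n\Delta/\mathbb E\Delta$ has standard deviation at least $cn^{1/8}$. It is a linear function of the ordered levels, whose joint density is log-concave. Its density is therefore $O(n^{-1/8})$. The interval $|s-n|\le\ln n$ separates the two laws.

For part 3, pass to subsequences. If $n'\to\infty$, Theorem 1 and Eq. (26) make both laws asymptotically normal, with the same mean and with variance ratio asymptotic to $\ln n'/\ln n$. Their distance tends to zero exactly when this ratio tends to $1$. If $N-n$ is bounded, then $N-s_N^{(n)}\ge0$ has bounded mean. So $s_N^{(n)}-n$ is tight, and the distance tends to $1$. ∎

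### C. A surmise with a random scale

Let $R_n$ have Rao's density, given by Eqs. (1) and (2) with mean $1$. Take it independent of the sums (10), and define

$$
\tilde s^{(n)}=(n+W_{J_0})R_n,\qquad J_0=\big\lfloor2\pi e^{-\pi^2/2}\,n\big\rfloor . \tag{29}
$$

Since $|W_{J_0}|\le J_0<0.046\,n$, the scale is positive. The density of $\tilde s^{(n)}$ is $s^{\alpha_n}$ times a positive mixture of factors $e^{-As^2}$. For $n\le22$ we have $J_0=0$, and it is Rao's formula with mean $n$.

**Theorem 4.** *For every fixed $\nu>0$, $\ d_{\rm TV}(s^{(n)},\tilde s^{(n)})\le Cn^{-c}$.*

*Proof.* Condition on $W_{J_0}=w$. Since $2\alpha_n=\nu n^2+O(n)$, Eq. (27) puts $\tilde s^{(n)}$ within $O((1+|w|)/n)$ of ${\rm Normal}(n+w,1/\nu)$. Hence $\tilde s^{(n)}$ is within $O(\sqrt{\ln n}/n)$ of $n+W_{J_0}+Z$, where $Z$ is an independent ${\rm Normal}(0,1/\nu)$ variable.

Let $J=\lfloor2\pi n\rfloor$. By Eq. (13), $W_J-W_{J_0}$ has variance

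$$
\frac2{\nu\pi^2}\ln\frac J{J_0}+O(1/n)=\frac1\nu+O(1/n).
$$

It is a sum of $O(n)$ independent symmetric terms with fourth moments $O(n^{-2})$. Its characteristic function therefore differs from that of $Z$ by $O(\min\{1,(t^2+t^4)/n\})$.

Multiply by $w_{J_0}(t)=O((1+|t|)^{-4})$ and invert the Fourier transform. The densities of $W_J$ and $W_{J_0}+Z$ then differ uniformly by $O(n^{-3/4})$. Both variances are $O(\ln n)$, so Chebyshev's inequality gives an $L^1$ bound $O(n^{-c})$. Theorem 1 completes the proof. ∎

Table I collects the results of this section.

| Surmise | Total variation error |
|---|---|
| Eq. (1) with exponent (2) | $\to1$ |
| Exact $(n+1)\times(n+1)$ Gaussian law, with mean $n$ | $\to1$ |
| Eq. (1) with the exponent of Ref. [4], $\nu=1,2,4$ | $\asymp1/\ln n$ |
| Eq. (1) with exact mean and variance | $\approx1.400\,K_\nu/\ln^2n$ |
| Eq. (1) with the best parameters | $\approx0.880\,K_\nu/\ln^2n$ |
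| Random scale, Eq. (29) | $O(n^{-c})$ |

*Table I. Leading errors relative to the bulk spacing, for fixed $\nu$ and $n\to\infty$.*

## V. Number Variance

The same estimates compare the spacing with the number of levels in an interval of length $n$. Write $\kappa_r$ for the $r$-th cumulant and ${\rm B}_r$ for the Bernoulli numbers.

**Corollary.** *In the bulk, for fixed $\nu>0$ and $r\ge2$,*

$$
\kappa_r(\mathcal N(n))-\kappa_r(s^{(n)})=\frac{2{\rm B}_r}r+O(n^{-c}).
$$

*In particular, ${\rm Var}\,\mathcal N(n)-{\rm Var}\,s^{(n)}\to1/6$.*

*Proof.* Take a finite $N\ge2n$. Eq. (6) and Poisson summation give

$$
\mathbb Ee^{it(\mathcal N(n)-n)}=\sum_{l\in\mathbb Z}\frac{\sin^2(t/2)}{(t/2+\pi l)^2}\,\mathbb Ee^{i(t+2\pi l)(Y(n)-n)} .
$$

For $|t|\le\pi$, Eq. (17) bounds the terms with $l\ne0$ by

$$
C\sum_{l\ne0}l^{-2}\min(1,l^4n^{-b_0})=O(n^{-c}).
$$

By Eq. (24), the remaining term is within $O(n^{-c})$ of the characteristic function of $W_J+U_1+U_2$, where the $U_i$ are independent and uniform on $[-1/2,1/2]$.

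By Eq. (9), each derivative of the difference is bounded by a power of $\ln n$. Finite differences, with a small negative power of $n$ as step, show that each derivative at $t=0$ is $O(n^{-c})$. So the moments, and hence the cumulants, agree to that accuracy. Now let $N\to\infty$, apply Theorem 1, and use $\kappa_r(U_1)={\rm B}_r/r$. ∎

## VI. Conclusion and Discussion

We have found the best asymptotic accuracy of the generalized Wigner-Dyson form for bulk spacings of large order, for every fixed $\nu>0$. The obstruction is the fourth cumulant. For the true spacing it tends to a negative constant, whereas a density (1) of the right width is Gaussian up to a negative power of $n$. The random scale in Eq. (29) removes this obstruction and keeps the exponent (2).

For the classical ensembles, the constants are

$$
K_2=\frac{\zeta(3)-\zeta(4)}{16}\approx0.00748,\qquad K_1=K_4=\frac{16\zeta(3)-17\zeta(4)}{128}\approx0.00651 .
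$$

Their small size is consistent with the good fits in Ref. [4]. Our statements are asymptotic, and do not conflict with the fits for $n\le5$ in Ref. [2].

We have not optimized the exponent $c$, and the corollary does not give the correction terms conjectured in Ref. [8]. The analogous problem for non-overlapping gap ratios requires the joint law of two adjacent spacings and is not treated here.
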